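\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\hP}{\hat{\Pi}}
\newcommand{\hPsi}{\hat{\Psi}}
\newcommand{\hC}{\hat{C}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\GG}{\mathbb{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{center}
{\LARGE\bf Bootstrapping the operator of a functional\\[2mm]
autoregression with many principal components}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the residual-based bootstrap for the principal component estimate of the operator $\Psi$ of a centered functional autoregression, with the $k$ principal directions held fixed during resampling. We assume $\|\Psi\|<1$ and i.i.d.\ innovations satisfying a moment equivalence, and we measure errors in a weighted Hilbert--Schmidt norm in which truncation is negligible. An effective dimension, which is $O(\sqrt n+k\log n)$ for regularly spaced, polynomially decreasing eigenvalues, may grow like $n^{3/4-\delta}$. In this range the $\sqrt n$-scaled error is asymptotically Gaussian up to an explicit shift, which may diverge. We give necessary and sufficient conditions for the validity of the centered normal approximation, the regression bootstrap and the residual-based bootstrap. If $\Psi$ is a multiple of the identity plus a Hilbert--Schmidt operator, the residual-based bootstrap is valid in the whole range, while the other two can fail once $k$ is of order $\sqrt n$. After a data-based recentering it is valid without this restriction on $\Psi$. For the bootstrap without recentering, an example shows that the exponent $3/4$ cannot be increased.
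\end{abstract}

\section{Introduction}

Since the monograph of Bosq \cite{Bosq}, the standard model for a time series of curves has been the functional autoregression, or FAR(1)-process,
\begin{equation}\label{FAR}
X_{t+1}=\Psi(X_t)+\epsilon_{t+1}
\end{equation}
in a Hilbert space $\cH$. Forecasts, responses to shocks and tests all rest on the operator $\Psi$; see \cite{HK}. It is usually estimated by regressing $X_{t+1}$ on the first $k_n$ empirical principal components of $X_t$. We call this estimate $\hPsi_n$.

The distribution of $\hPsi_n$ is hard to describe. Mas \cite{Mas} showed that no scalar normalization gives $\hPsi_n-\Psi$ a nondegenerate weak limit in the operator norm. He also proved a central limit theorem for the predictor, with a random centering, for $k_n=o(n^{1/4}/\log n)$. Minimax prediction rates are due to Mas and Roche \cite{MR}.

These difficulties led Franke and Nyarige \cite{FN} to the residual-based bootstrap, which feeds resampled residuals through the fitted recursion. They proved that it works for the sample mean and for the sample covariance operators at lags 0 and 1. They did not treat $\hPsi_n$ itself. Other schemes for functional time series are the sieve bootstrap \cite{Pap,PS}, the frequency domain bootstrap \cite{RKP} and a bootstrap for kernel estimates \cite{KF}. We know of no validity theorem for the recursive bootstrap of $\hPsi_n$ with $k_n\to\infty$. It is also not clear what the recursion gains. The regression bootstrap, known from the functional linear model \cite{GM}, keeps the regressors fixed and is much easier to analyse.

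We answer both questions for $\sqrt n(\hPsi_n-\Psi)\Lambda$, where $\Lambda$ is a fixed smoothing operator. We assume a moment equivalence for the innovations. We also assume that $k_n$ is large enough for truncation to be negligible and that an effective dimension is at most $n^{3/4-\delta}$. Let $\Pi_{k_n}$ project onto the first $k_n$ principal directions of $X_t$. The error is then asymptotically Gaussian up to a shift built from the traces $\tr(\Psi^h\Pi_{k_n})$, $h\ge1$. The regression bootstrap has no shift. The residual-based bootstrap has a shift of the same form, built from $\tr((\Psi\Pi_{k_n})^h)$.

For Hilbert--Schmidt operators both shifts vanish. The picture changes if, for instance, the value of a curve at a point depends directly on the previous value at that point, as for $\Psi=\phi I$ with $\phi\neq0$. Then the normal approximation and the regression bootstrap need $k_n=o(\sqrt n)$. For regularly spaced eigenvalues, the residual-based bootstrap works up to $k_n=n^{3/4-\delta}$.

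The shift has finite-dimensional ancestors. In a fixed dimension it is part of the $1/n$ bias of least squares \cite{Pope}, which Kilian \cite{Kilian} corrects by resampling. The closest work is that of Mikusheva and S{\o}lvsten \cite{MS}. They show that feedback from the errors to many given regressors causes a first-order bias governed by a trace, and they remove it by an instrumental variable construction. That resampling can reproduce a bias caused by growing dimension is known from \cite{Mammen,CJM}. For dynamic panels, Gon\c{c}alves and Kaffo \cite{GK} found that the recursive bootstrap does so while the fixed-design bootstrap does not. The new difficulty here is that the regressors are selected from the same dependent data, at a point of the spectrum where single eigenvectors cannot be estimated. We handle it with weighted resolvents, an idea from \cite{CMS,Mas,JW}, combined with moment bounds for products of dependent averages.

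Section \ref{secmod} fixes the model and the notation.

Section \ref{secclt} gives the asymptotic distribution of $\hPsi_n$.

Section \ref{secboot} treats the bootstrap, its recentering and its failure beyond $n^{3/4}$.

The longer proofs are collected in the appendix.

\section{The Model and the Estimates}\label{secmod}

Let $\cH$ be a real, separable, infinite-dimensional Hilbert space. For an operator $A$, we write $\|A\|$ for the operator norm, $\|A\|_\cS$ for the Hilbert--Schmidt norm and $A^T$ for the adjoint. The Hilbert--Schmidt operators form the Hilbert space $\cS$. For $y,z\in\cH$, the operator $x\mapsto\langle y,x\rangle z$ is denoted by $zy^T$.

We observe $X_0,\dots,X_n$ from the stationary solution of (\ref{FAR}), where $\|\Psi\|\le\rho$ for some $0<\rho<1$. We do not assume that $\Psi$ is compact. The $\epsilon_t$ are i.i.d.\ with mean 0, $\E\|\epsilon_t\|^2<\infty$ and covariance operator $\Sigma$. Put
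$$
\Gamma=\E X_tX_t^T=\Psi\Gamma\Psi^T+\Sigma,\qquad C=\E X_{t+1}X_t^T=\Psi\Gamma .
$$
We assume that $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenvectors $v_j$. Multiple eigenvalues are allowed. The sample versions are
$$
\hG_n=\frac1n\sum_{t=0}^{n-1}X_tX_t^T,\qquad
\hC_{n,h}=\frac1n\sum_{t=0}^{n-h}X_{t+h}X_t^T\quad(h\ge1),\qquad \hC_n=\hC_{n,1}.
$$
Let $\hat\lambda_j,\hat v_j$ be the ordered eigenvalues and the eigenvectors of $\hG_n$. For a nonrandom sequence $k_n$ we set
$$
\hP_{k_n}=\sum_{j\le k_n}\hat v_j\hat v_j^T,\qquad
\hG_n^\dagger=\sum_{j\le k_n}\hat\lambda_j^{-1}\hat v_j\hat v_j^T,\qquad
\hPsi_n=\hC_n\hG_n^\dagger .
$$
This is the estimate of \cite{FN}. The operators $\Pi_{k_n}$ and $\Gamma^\dagger$ are formed in the same way from $\lambda_j,v_j$. Quantities that exist only with probability tending to 1 may be defined arbitrarily elsewhere.

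We multiply the error from the right by a fixed weight
$$
\Lambda=\Gamma^{1/2}\Lambda_0,\qquad 0\neq\Lambda_0\in\cS .
$$
If $\Lambda$ has dense range, then $A\mapsto\|A\Lambda\|_\cS$ is a norm on the bounded operators, and our results concern the whole of $\Psi$. If $\Lambda=xx^T$, they concern the forecast $\Psi(x)$ from a given curve $x$.

Finally, the \emph{effective dimension} $d_n$ is the unique positive solution of
\begin{equation}\label{defd}
d_n=\sum_{j\ge1}\frac{\lambda_j}{|\lambda_j-\lambda_{k_n}|+\lambda_{k_n}d_n/n}.
\end{equation}
It is large if $k_n$ is large or if many eigenvalues lie near $\lambda_{k_n}$. The term $j=k_n$ gives $d_n\ge\sqrt n$. The terms $j\le k_n$ give $d_n\ge k_n$ whenever $d_n\le n$.

\section{Approximation of the estimation error by a shifted Gaussian operator}\label{secclt}

Let $\GG$ be the centered Gaussian element of $\cS$ with
$$
\E\langle\GG x,u\rangle\langle\GG y,w\rangle=\langle\Sigma u,w\rangle\langle\Lambda_0x,\Lambda_0y\rangle,\qquad x,y,u,w\in\cH,
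$$
and define the nonrandom operator
\begin{equation}\label{beta}
\beta_n=\frac1{\sqrt n}\sum_{h\ge1}\tr(\Psi^h\Pi_{k_n})\;\Sigma(\Psi^T)^{h-1}(\Gamma+\lambda_{k_n}I)^{-1}\Lambda .
\end{equation}

\begin{thm}\label{thmclt}
In the setting of section \ref{secmod}, assume\\
i) for every $p\ge2$ there is $K_p$ with $\E|\langle\epsilon_t,u\rangle|^p\le K_p\langle\Sigma u,u\rangle^{p/2}$ for all $u\in\cH$.\\
Assume also that, for some $\delta>0$ and all large $n$,\\
ii) $\lambda_{k_n}\ge n^{-1/\delta}$ and $d_n\le n^{3/4-\delta}$,\\
iii) $\big(n\lambda_{k_n}+d_n\lambda_{k_n}^{1/2}\big)\,\|(\Gamma+\lambda_{k_n}I)^{-1}\Lambda\|_\cS\le n^{1/2-\delta}$.\\
Then
$$
\sqrt n\,(\hPsi_n-\Psi)\Lambda+\beta_n\longrightarrow\GG\qquad\text{in distribution in }\cS .
$$
\end{thm}

Condition i) is stronger than the fourth moment condition of \cite{FN}. It holds for Gaussian innovations, for independent standardized scores with uniformly bounded moments of each order, and for their products with an independent scalar having all moments. Condition iii) makes truncation negligible, so that we can center at $\Psi$ itself. It forces $\lambda_{k_n}\to0$ and hence $k_n\to\infty$. The next lemma translates ii) and iii) into rates.

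\begin{lemma}\label{rates}
Let $\lambda_j\asymp j^{-a}$ with $a>1$, let $k_n\asymp n^\gamma$, and let $\Lambda=\Gamma^\tau\Lambda_1$ with $0\ne\Lambda_1\in\cS$ and $\frac12<\tau\le1$.\\
a) If $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ for some $c>0$, then ii) and iii) hold for
$$
\frac1{2a\tau}<\gamma<\frac34,\qquad \gamma\big(1-a(\tau-\tfrac12)\big)<\frac12 .
$$
For $\tau=1$ the second requirement follows from the first.\\
b) Without any spacing condition, ii) and iii) hold for $\tau=1$ and $\frac1{2a}<\gamma<\frac12$.
\end{lemma}

\begin{proof}
Write $k=k_n$. The norm in iii) is $O(\lambda_k^{\tau-1})$, so only $d_n$ has to be bounded.

a) We have $\lambda_j/|\lambda_j-\lambda_k|=O(k/|j-k|)$ for $k/2\le j\le2k$, $j\ne k$, and the other $j\neq k$ contribute $O(k)$ in total. Thus $d_n\le n/d_n+O(k\log n)=O(\sqrt n+k\log n)$.

b) For $u\le1$ we have $|\lambda_j-\lambda_k|+\lambda_ku\ge u(\lambda_j+\lambda_k)/2$. As $\sum_j\lambda_j/(\lambda_j+\lambda_k)=O(k)$, this gives $d_n=O(\sqrt{nk})$.
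\end{proof}

For $\Psi=\phi I$ we have $\Sigma=(1-\phi^2)\Gamma$, and (\ref{beta}) becomes
\begin{equation}\label{scalar}
\beta_n=\frac{\phi\,k_n}{\sqrt n}\,\big(\Lambda+o(1)\big).
\end{equation}
Values $k_n\gtrsim\sqrt n$ arise naturally here. Balancing the usual prediction errors $k_n/n$ and $\sum_{j>k_n}\lambda_j$ gives $k_n\asymp n^{1/a}$. With Brownian innovations ($a=2$), the shift is then as large as the random error. For $4/3<a<2$ it dominates.

\section{The residual-based bootstrap}\label{secboot}

Let $\hat\epsilon_t=X_t-\hPsi_n(X_{t-1})$, $1\le t\le n$, be the residuals, $\bar\epsilon$ their mean, $\tilde\epsilon_t=\hat\epsilon_t-\bar\epsilon$ and $\tS_n=n^{-1}\sum_t\tilde\epsilon_t\tilde\epsilon_t^T$. We write $\E^*$ for expectation given the data.

\textbf{1)} Draw $\epsilon_t^*$, $t\le n$, independently and uniformly from $\tilde\epsilon_1,\dots,\tilde\epsilon_n$.

\textbf{2)} Let $X_t^*$ be the stationary solution of $X_t^*=\hPsi_n(X_{t-1}^*)+\epsilon_t^*$. It exists with probability tending to 1 by Lemma \ref{fit}.

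\textbf{3)} Compute $\hG_n^*,\hC_n^*$ from $X_0^*,\dots,X_n^*$ and put
$$
\hPsi_n^*=\hC_n^*\,(\hP_{k_n}\hG_n^*\hP_{k_n})^{+},
$$
where $+$ denotes the Moore--Penrose inverse.

The first two steps are those of \cite{FN}, with a stationary start. The third regresses on the original directions $\hat v_1,\dots,\hat v_{k_n}$. We do not treat the variant that recomputes them. For comparison, the regression bootstrap keeps the $X_{t-1}$ and uses the responses $\hPsi_n(X_{t-1})+\epsilon_t^*$. Its estimate is
$$
\hPsi_n^{\rm reg}=\hPsi_n+\frac1n\sum_{t=1}^n\epsilon_t^*X_{t-1}^T\,\hG_n^\dagger .
$$

\subsection{Bootstrapping the autoregressive operator}

Define $\beta_n^\circ$ by (\ref{beta}) with $\tr((\Psi\Pi_{k_n})^h)$ in place of $\tr(\Psi^h\Pi_{k_n})$.

\begin{thm}\label{thmboot}
Under the assumptions of Theorem \ref{thmclt}, the conditional laws of
$$
\sqrt n\,(\hPsi_n^*-\hPsi_n)\Lambda+\beta_n^\circ\qquad\text{and of}\qquad\sqrt n\,(\hPsi_n^{\rm reg}-\hPsi_n)\Lambda
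$$
given the data converge weakly, in probability, to the law of $\GG$.
\end{thm}

Consistency of $\hPsi_n$ in the operator norm is not required. We call an approximation \emph{valid} if its bounded Lipschitz distance from the law of $\sqrt n(\hPsi_n-\Psi)\Lambda$ on $\cS$ tends to 0 in probability.

\begin{cor}\label{coriff}
Under the assumptions of Theorem \ref{thmclt}:\\
a) The law of $\GG$ is a valid approximation if and only if $\|\beta_n\|_\cS\to0$. The same holds for the regression bootstrap.\\
b) The conditional law of $\sqrt n(\hPsi_n^*-\hPsi_n)\Lambda$ is valid if and only if $\|\beta_n-\beta_n^\circ\|_\cS\to0$.
\end{cor}

\begin{proof}
The distance is translation invariant. So it suffices to show that $\GG+u_n\to\GG$ in law, with nonrandom $u_n$, forces $u_n\to0$. By tightness the $u_n$ lie in a compact set. Any limit point $u$ gives $\GG+u$ the law of $\GG$, so $u=0$.
\end{proof}

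\begin{lemma}\label{traces}
Under the same assumptions:\\
a) If $\Psi\in\cS$, then $\beta_n\to0$ and $\beta_n^\circ\to0$, and all three approximations are valid.\\
b) If $\|\Psi\Pi_{k_n}-\Pi_{k_n}\Psi\|_\cS^2=o(\sqrt n)$, the residual-based bootstrap is valid. This covers $\Psi=\Psi_0+\Psi_1$ with $\Psi_1\in\cS$ and $\Psi_0$ diagonal in the basis $(v_j)$, for example $\Psi_0=\phi I$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{k_n}$. The operators multiplying the traces in (\ref{beta}) are uniformly bounded in $\cS$, by $\Sigma\le\Gamma$ and (\ref{bj}) below. In a), both traces are at most $\rho^{h-1}\sqrt{k_n}\|\Psi\|_\cS$ in modulus. For b) we argue as in Szeg\H{o} type theorems \cite{LS}:
$$
\tr(\Psi^h\Pi)-\tr((\Psi\Pi)^h)=\sum_{j=1}^{h-1}\tr\big((\Pi\Psi)^j(I-\Pi)\Psi^{h-j}\Pi\big).
$$
With $u=\|\Psi\Pi-\Pi\Psi\|_\cS$ we have $\|\Pi\Psi(I-\Pi)\|_\cS\le u$ and $\|(I-\Pi)\Psi^i\Pi\|_\cS\le i\rho^{i-1}u$. So the difference is at most $h^2\rho^{h-2}u^2$ in modulus.
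\end{proof}

For $\Psi=\phi I$ with $\phi\ne0$, and $\tau=1$ in Lemma \ref{rates} a), the residual-based bootstrap is therefore valid for all $\frac1{2a}<\gamma<\frac34$. By (\ref{scalar}), the other two approximations fail for $\frac12\le\gamma<\frac34$.

\subsection{Recentering the bootstrap}

The fitted recursion does not see feedback that passes through the discarded directions, and this can matter. Take $\lambda_j=j^{-a}$ and $0<\phi^2<2^{-a}$. Let $\Psi v_j=\phi v_{2j}$ and $\Psi v_{2j}=\phi v_j$ for odd $j$, and $\Psi v_j=0$ if 4 divides $j$. Use Gaussian innovations with covariance $\Gamma-\Psi\Gamma\Psi^T\ge0$ and $\Lambda=v_1v_1^T$. Both traces vanish for odd $h$. For even $h$ they are $\phi^h(3k_n/4+O(1))$ and $\phi^h(k_n/2+O(1))$. So the bootstrap reproduces only two thirds of the shift, and it fails for $\frac12\le\gamma<\frac34$.

The missing part can be estimated. With $m=\lceil\log^2n\rceil$, put
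$$
\hat\Delta_n=\frac1n\sum_{h=2}^{m}\Big\{\tr(\hC_{n,h}\hG_n^\dagger)-\tr(\hPsi_n^h)\Big\}\,\tS_n(\hPsi_n^T)^{h-1}\hG_n^\dagger .
$$

\begin{thm}\label{thmcenter}
Under the assumptions of Theorem \ref{thmclt}, and with no further condition on $\Psi$, the conditional law of $\sqrt n(\hPsi_n^*-\hPsi_n-\hat\Delta_n)\Lambda$ is a valid approximation.
\end{thm}

In particular, let $x\ne0$ be in the range of $\Lambda$ and $\langle\Sigma u,u\rangle>0$. Let $q_p^*$ be the conditional $p$-quantile of $\langle(\hPsi_n^*-\hPsi_n-\hat\Delta_n)x,u\rangle$. Since the limit law is a nondegenerate normal up to a common shift, the interval
$$
\big[\langle\hPsi_nx,u\rangle-q^*_{1-p/2},\ \langle\hPsi_nx,u\rangle-q^*_{p/2}\big]
$$
covers $\langle\Psi x,u\rangle$ with probability tending to $1-p$.

\subsection{Failure beyond $n^{3/4}$}

The exponent in ii) cannot be increased in Theorem \ref{thmboot} or Lemma \ref{traces} b).

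\begin{thm}\label{thmsharp}
Let $\frac34<\gamma<1$ and $0<\rho<1$. There are a Gaussian FAR(1)-process with $\Psi v_1=0$ and $\Psi v_j=\rho v_j$ for $j\ge2$, and a subsequence of sample sizes, along which the following holds for $k_n=\lfloor n^\gamma\rfloor$ and $\Lambda=v_1v_1^T$. The assumptions of Theorem \ref{thmclt} are met, except that the bound on $d_n$ is replaced by $d_n=O(n^\gamma\log n)$. With $\mu=k_n/n$,
\begin{align*}
\langle(\hPsi_n-\Psi)v_1,v_1\rangle&=-\rho\mu+o_p(\mu^2),\\
\langle(\hPsi_n^*-\hPsi_n)v_1,v_1\rangle&=-\rho\mu+(2\rho+\rho^3)\mu^2+o_p(\mu^2).
\end{align*}
As $\sqrt n\mu^2\to\infty$, the residual-based bootstrap is not valid, although $\beta_n=\beta_n^\circ$.
\end{thm}

We make no claim about the recentered bootstrap in this range.

\section{Appendix - Technical Lemmas and Proofs}

We drop the indices $n$ and $k_n$. The sign $\lesssim$ hides a constant. We write $U\prec u$, or $U=O_\prec(u)$, if $P(|U|>n^\varepsilon u)\to0$ for every $\varepsilon>0$. For bootstrap quantities, $P$ refers to the data and the resampling jointly. All such bounds below come from moment bounds and Markov's inequality, so they hold simultaneously over index sets whose size is a power of $\log n$. Put $L=m^2$ and
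\begin{gather*}
\alpha=\lambda_k,\quad G=\Gamma+\alpha I,\quad b_j=(\Psi^T)^jG^{-1}\Lambda,\quad \nu=\sqrt\alpha\,\|b_0\|_\cS,\quad\kappa=d/n,\quad\eta=n^{\delta/4}\kappa,\\
D=\hG-\Gamma,\quad S=\hC-\Psi\hG=\frac1n\sum_{t=1}^n\epsilon_tX_{t-1}^T,\quad r=Db_0,\quad F=\hG^\dagger-\Gamma^\dagger,\quad\hG_+=\frac1n\sum_{t=1}^nX_tX_t^T .
\end{gather*}
We have $k\le d$, $n^{-1/2}\le\kappa\le\eta$ and $\tr(\Gamma G^{-1})\le2d$. Conditions ii) and iii) give
\begin{equation}\label{small}
\eta^2+\eta\nu+\sqrt\alpha\,\nu\lesssim n^{-1/2-3\delta/4}.
\end{equation}
Lemmas \ref{pert} and \ref{fit} do not use (\ref{small}). They need only i), $n^{-1/\delta}\le\alpha\to0$ and $d\le n^{1-\delta}$.

As $\Psi\Gamma\Psi^T\le\Gamma$, there is a contraction $V$ with $\Psi\Gamma^{1/2}=\Gamma^{1/2}V$. Also $\Psi G\Psi^T\le G$, so that
\begin{equation}\label{bj}
\|G^{1/2}b_j\|_\cS\lesssim\min(1,\rho^j\alpha^{-1/2}).
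\end{equation}
By the Marcinkiewicz--Zygmund inequality, i) passes from $(\epsilon_t,\Sigma)$ to $(X_t,\Gamma)$. Minkowski's inequality then gives, for every bounded operator $T$ and every $p$,
\begin{equation}\label{mom}
(\E\|TX_t\|^p)^{1/p}\le K_p'\,\|T\Gamma^{1/2}\|_\cS .
\end{equation}

The first lemma serves in both the real and the bootstrap world.

\begin{lemma}\label{prod}
Let $(\omega_t)$ be i.i.d. Let $W_t,x_t$ be stationary Hilbert space valued functions of $\omega_{t-L+1},\dots,\omega_t$, and let $e_t$ be a fixed centered function of $\omega_t$. Assume, for $1\le d\le n$ and $\sigma,B\ge1$,
$$
\|W_t\|^2\le d,\quad M=\E W_tW_t^T\le\sigma^2I,\quad\E\|e_t\|^2\le1,\quad\E\|x_t\|^2\le1,\quad\|x_t\|\le B .
$$
Let $s,Y,q$ be the averages over $0\le t<n$ of
$$
\xi_t=e_{t+1}W_t^T,\qquad Y_t=W_tW_t^T-M,\qquad\chi_t=W_tx_t^T-\E W_tx_t^T .
$$
Let $J$ be a nonrandom, possibly complex, contraction and $\kappa=d/n$. Up to a factor $O(L^3\log n)$,\\
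a) $\E\|Y\|\le\sigma\sqrt\kappa$, \ $\E\|Y\|_\cS^2\le d^2/n$, \ $\E\|s\|_\cS^2+\E\|q\|_\cS^2\le\kappa$,\\
b) $\E\|sJq-\E\,sJq\|_\cS\le(\sigma\sqrt\kappa+\kappa B)n^{-1/2}$,\\
c) $\E\|sJYJq\|_\cS\le\kappa^2+\kappa B\sigma^2n^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\E\|\xi_t\|_\cS^2\le d$, $\|Y_t\|\le d$, $\E Y_t^2\le dM$, $\E\|\chi_t\|_\cS^2\le d$ and $\|\chi_t\|_\cS^2\le4B^2d$. For nonrandom $T$,
\begin{equation}\label{iso}
\E\|\xi_tT\|_\cS^2\le\sigma^2\|T\|_\cS^2,\quad\E\|Y_tT\|_\cS^2\le d\sigma^2\|T\|_\cS^2,\quad\E\|T\chi_t\|_\cS^2\le B^2\sigma^2\|T\|_\cS^2 .
\end{equation}

a) The Hilbert--Schmidt bounds follow from $L$-dependence. For the operator norm we use Corollary 7.3.2 of \cite{Tropp}: if $Z_i$ are independent, centered and self-adjoint, with $\|Z_i\|\le d$ and $\sum_i\E Z_i^2\le H$, then
$$
\E\Big\|\sum_iZ_i\Big\|\lesssim\sqrt{l\,\|H\|}+l\,d,\qquad l=\log(1+\tr H/\|H\|).
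$$
The bound is free of the dimension and extends to our setting by finite rank projection. Split $nY$ into $L$ sums of independent terms and take $H=nd(M+\sigma^2ww^T)$ with a unit vector $w$.

c) Call two indices close if they differ by at most $L$. This splits each triple $(t,u,v)$ into connected components, which depend on disjoint sets of $\omega$'s. Put $\Phi=\xi_tJY_uJ\chi_v$.

There are $O(nL^2)$ connected triples, each with $\E\|\Phi\|_\cS\le d^2$. After division by $n^3$ they give the term $\kappa^2$.

For three components, (\ref{iso}) gives $\E\|\Phi\|_\cS^2\le d^2\sigma^4$. Integrating out any component annihilates $\Phi$. Hence each such term is orthogonal to all but $O(L^3)$ of the others, and their sum has $L^2$-norm $O((nL)^{3/2}d\sigma^2)$.

There remain $O(n^2L)$ triples consisting of a pair and a single index. Applying (\ref{iso}) to the single factor gives $\E\|\Phi\|_\cS^2\le4d^3\sigma^2B^2$. Let $\bar\Phi$ be $\Phi$ with the pair integrated out. Then $\Phi-\bar\Phi$ is centered in both components, so it is orthogonal to all but $O(L^3)$ terms of its kind. These terms sum to $O(nL^2d^{3/2}\sigma B)$ in $L^2$. By duality, the Cauchy--Schwarz inequality and (\ref{iso}),
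$$
\|\E Y_uJ\chi_v\|_\cS\le d\sigma,\quad\|\E\xi_tJY_u\|_\cS\le d\sigma,\quad\|\E\xi_tJww^TJ\chi_v\|_\cS\le B\sigma^2\|w\|^2
$$
for nonrandom $w$. So $\E\|\bar\Phi\|_\cS^2\le d^2B^2\sigma^4$, whichever index is single. Each $\bar\Phi$ is centered and orthogonal to all but $O(nL^2)$ of the others. Their sum is $O((nL)^{3/2}dB\sigma^2)$ in $L^2$. As $d\le n$, the triples that are not connected give the term $\kappa B\sigma^2n^{-1/2}$.

b) Argue in the same way. Distant pairs have $\E\|\xi_tJ\chi_v\|_\cS^2\le\sigma^2d$ and sum to $O(nL\sigma\sqrt d)$ in $L^2$. The $O(nL)$ close pairs have second moment at most $4d^2B^2$ and, after centering, sum to $O(\sqrt{nL^3}\,dB)$.
\end{proof}

We apply this lemma, and the variance bound for averages of $L$-dependent terms, to $W_t=TX_t$ and $x_t=T'X_t$. The operators satisfy $\|T\Gamma^{1/2}\|_\cS^2\lesssim d$ and $\|T'\Gamma^{1/2}\|_\cS\lesssim1$, and their norms are bounded by a power of $n$. To justify this, cut the moving average series of $X_t$ after $L$ terms. Then replace $W_t$ and $x_t$ by 0 when their norms exceed $n^\varepsilon\sqrt d$ and $n^\varepsilon$. By (\ref{mom}), these changes are smaller than every power of $n$ in every $L^p$. So the bounds hold with $B=1$, up to a factor $n^\varepsilon$ for arbitrary $\varepsilon>0$.

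Stacking $G^{-1/2}X_{t-1}$, $G^{-1/2}X_t$ and $G^{-1/2}\epsilon_t$ into one vector, we get
\begin{equation}\label{basic}
\|G^{-1/2}TG^{-1/2}\|\prec\sqrt\kappa\qquad\text{for }T=D,\ \hG_+-\Gamma,\ \hC-C,\ S .
\end{equation}
The variance bound and (\ref{mom}) give, for $h\le L$,
\begin{equation}\label{basic2}
\|G^{-1/2}(\hC_h-\Psi^h\Gamma)G^{-1/2}\|_\cS\prec d/\sqrt n,\qquad\max_{0\le t\le n}\|G^{-1/2}X_t\|\prec\sqrt d .
\end{equation}
Next, $X_uX_u^T-\Gamma=\sum_{t\ge0}\Psi^tU_{u-t}(\Psi^T)^t$ with the martingale differences $U_u=X_uX_u^T-\E(X_uX_u^T\mid X_{u-1})$. By (\ref{bj}) and (\ref{mom}), for nonrandom $T$,
\begin{equation}\label{rbound}
(\E\|Tr\|_\cS^2)^{1/2}\lesssim n^{-1/2}\sum_{t\ge0}\|T\Psi^t\Gamma^{1/2}\|_\cS,\qquad
\E\|TS^Tb_j\|_\cS^2\lesssim n^{-1}\|T\Gamma^{1/2}\|_\cS^2 .
\end{equation}

We now turn to the spectral cutoff. For $\eta\le|\theta|\le\pi$ let $z=\alpha e^{i\theta}$ and
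$$
R_\theta=(\Gamma-z)^{-1},\quad\hat R_\theta=(\hG-z)^{-1},\quad N_\theta=(|\Gamma-\alpha|+\alpha|\theta|)^{-1/2},\quad D_\theta=N_\theta DN_\theta .
$$
Put $N=N_\eta$, and write $\oint$ for $(2\pi)^{-1}\int_{\eta\le|\theta|\le\pi}d\theta$. For $\lambda\ge0$, $|\lambda-z|$ is at least $|\lambda-\alpha|$ and at least $\alpha|\theta|/\pi$. So $R_\theta=N_\theta J_\theta N_\theta$ with $\|J_\theta\|\le5$. Moreover,
$$
\|N_\theta\Gamma^{1/2}\|_\cS^2\le d,\qquad\|N_\theta G^{1/2}\|^2\le6/|\theta|,\qquad\|N_\theta N_{\theta'}^{-1}\|\le1\quad(|\theta|\ge|\theta'|).
$$
Apply Lemma \ref{prod} a) with $W_t=N_\theta X_t$ at the values $\theta=2^i\eta$. By the last inequality we get, uniformly in $\theta$,
\begin{equation}\label{Dtheta}
\|D_\theta\|\prec\sqrt{\kappa/|\theta|},\qquad\|D_\theta\|_\cS\prec d/\sqrt n,\qquad\|SN_\theta\|_\cS+\|N_\theta r\|_\cS\prec\sqrt\kappa .
\end{equation}
Since $\kappa/\eta=n^{-\delta/4}$, the event $\|D_\eta\|\le1/10$ has probability tending to 1. We work on it from now on. There
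\begin{equation}\label{neumann}
\hat R_\theta-R_\theta=N_\theta\big\{-J_\theta D_\theta J_\theta+J_\theta D_\theta(I+J_\theta D_\theta)^{-1}J_\theta D_\theta J_\theta\big\}N_\theta,
\end{equation}
where the inverse has norm at most 2. Also $\pm D\le(|\Gamma-\alpha|+\alpha\eta)/10$. The functions $\lambda\pm(|\lambda-\alpha|+\alpha\eta)/10$ increase in $\lambda$, so the min-max principle gives $|\hat\lambda_k-\alpha|\le\alpha\eta/10$. Furthermore $G/2\le\hG+\alpha\le2G$. It follows that
\begin{equation}\label{cut}
\|G^{1/2}\hG^\dagger G^{1/2}\|\lesssim1,\qquad\|(I-\hP)\hG\|\lesssim\alpha,\qquad\|(I-\hP)G^{1/2}\|\lesssim\sqrt\alpha .
\end{equation}

\begin{lemma}\label{pert}
a) There are operators $Q,Q'$ with $\|Q\|+\|Q'\|\prec\eta$ such that
$$
F=\oint(\hat R_\theta-R_\theta)+NQN,\qquad\hP-\Pi=\oint z(\hat R_\theta-R_\theta)+\alpha NQ'N .
$$
b) $\|G^{1/2}FN^{-1}\|+\alpha^{-1}\|G^{1/2}(\hP-\Pi)N^{-1}\|\prec\sqrt\eta$.\\
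c) $\|G^{1/2}FG^{1/2}\|_\cS\prec\sqrt n\,\eta$.\\
d) $|\tr(T\Gamma^{1/2}F\Gamma^{1/2})|\prec n\eta^2$ for nonrandom contractions $T$.
\end{lemma}

\begin{proof}
a) For $0\le\lambda\ne\alpha$, the average of $(\lambda-z)^{-1}$ over the full circle is $1/\lambda$ if $\lambda>\alpha$ and 0 otherwise. The average of $1+z(\lambda-z)^{-1}$ is $1\{\lambda>\alpha\}$. Consider an eigenvalue $\lambda$ of $\hG$. If $|\lambda-\alpha|>\alpha\eta$, it is retained exactly when $\lambda>\alpha$, and the omitted arc contributes at most $\eta/|\lambda-\alpha|$ to the first average. If $|\lambda-\alpha|\le\alpha\eta$, both $\oint(\lambda-z)^{-1}$ and the eigenvalue of $\hG^\dagger$ are $O(\alpha^{-1}\log n)$. With $\hat N=(|\hG-\alpha|+\alpha\eta)^{-1/2}$ we obtain
$$
\hG^\dagger-\oint\hat R_\theta=\hat NQ_1\hat N,\qquad\hP-I-\oint z\hat R_\theta=\alpha\hat NQ_2\hat N,\qquad\|Q_i\|\lesssim\eta\log n .
$$
The same holds without hats. It remains to show $\hat N^2\lesssim(\log n)N^2$.

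For $u\ge\alpha\eta$ we have $(\Gamma-\alpha-iu)^{-1}=NJN$ with $\|J\|\le\sqrt2$. Hence $(\hG-\alpha-iu)^{-1}=N(I+JD_\eta)^{-1}JN$, and taking imaginary parts gives
$$
u\big((\hG-\alpha)^2+u^2\big)^{-1}\le2N^2 .
$$
For each $\lambda$ in the spectrum of $\hG$, one of $O(\log n)$ values $u=2^j\alpha\eta$ satisfies $u\le|\lambda-\alpha|+\alpha\eta<2u$. For this value, $u/((\lambda-\alpha)^2+u^2)\ge\frac15(|\lambda-\alpha|+\alpha\eta)^{-1}$. Summing over these $u$ proves the claim.

b) By a), (\ref{Dtheta}) and (\ref{neumann}), both terms are $\prec\oint|\theta|^{-1/2}\|D_\theta\|+\eta^{-1/2}\eta\prec\sqrt\eta$.

c) The integral contributes $\lesssim\oint|\theta|^{-1}\|D_\theta\|_\cS\prec d/\sqrt n$. Let $P$ project onto the range of $G^{1/2}FG^{1/2}$, which has dimension at most $2k$. We may multiply by $P$ from the left. From $GN^2\le3\Gamma N^2+3I$ we get $\|PG^{1/2}N\|_\cS^2\le9d$. So the term with $Q$ contributes $\prec\sqrt{d\eta}\le\sqrt n\eta$.

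d) The term with $Q$ contributes $\prec\eta d$. The quadratic term of (\ref{neumann}) contributes $\lesssim\oint|\theta|^{-1}\|D_\theta\|_\cS^2\prec d^2/n$. The linear term gives $\oint\tr(T_\theta D_\theta)$ with nonrandom $\|T_\theta\|\lesssim1/|\theta|$. The integrand is a centered average with $L^2$-norm $\prec d/(|\theta|\sqrt n)$, and $d/\sqrt n\le d^2/n\le n\eta^2$.
\end{proof}

\begin{lemma}\label{clt}
For each $n$, let $e_t,x_t\in\cH$ be adapted to a filtration, where the $e_t$ are centered, identically distributed and independent of the past. Assume that the law of $e_1$ converges to that of $\epsilon_1$ in the Mallows metric of order 2, and that $\max_t\|x_t\|=o_p(\sqrt n)$. Assume that $n^{-1}\sum_{t=0}^{n-1}x_tx_t^T$ converges in probability to $\Lambda_0^T\Lambda_0$ in trace norm, and so does its expectation. Then $n^{-1/2}\sum_{t=1}^ne_tx_{t-1}^T\to\GG$ in distribution.
\end{lemma}

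\begin{proof}
The $\|e_1\|^2$ are uniformly integrable by Lemma 8.3 of \cite{BF}. This gives the conditional Lindeberg condition, and the conditional covariances converge. The finite-dimensional laws therefore converge by the martingale central limit theorem \cite[Corollary 3.1]{HH}. The covariance operator of the sum is the tensor product of two operators that converge in trace norm, which gives tightness.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{thmclt}})\\
We start from $(\hPsi-\Psi)\Lambda=S\hG^\dagger\Lambda-\Psi(I-\hP)\Lambda$ and $\Lambda=(\hG+\alpha)b_0-r$.

\textbf{a)} By (\ref{cut}), $\|(I-\hP)\Lambda\|_\cS\lesssim\sqrt\alpha\,\nu+\|\sqrt\alpha\,G^{-1/2}r\|_\cS$. The contractions $\sqrt\alpha\,G^{-1/2}$ tend to 0 strongly. By (\ref{small}), (\ref{rbound}) and dominated convergence, both terms are $o_p(n^{-1/2})$.

\textbf{b)} As $\Gamma^\dagger\Lambda=(\Pi+\alpha\Gamma^\dagger)b_0$, we have
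\begin{equation}\label{ell0}
\hG^\dagger\Lambda=(\hP+\alpha\hG^\dagger)b_0-\hG^\dagger r=\Gamma^\dagger\Lambda-\Gamma^\dagger r-Fr+(\hP-\Pi+\alpha F)b_0 .
\end{equation}
By (\ref{Dtheta}) and Lemma \ref{pert} b),
$$
\|S(\hP-\Pi+\alpha F)b_0\|_\cS\prec\sqrt\kappa\,\alpha\sqrt\eta\,\|G^{-1/2}b_0\|_\cS\le\eta\nu .
$$
By Lemma \ref{pert} a), (\ref{Dtheta}) and (\ref{neumann}),
$$
\|SFr\|_\cS\le\oint\|(SN_\theta)J_\theta D_\theta J_\theta(N_\theta r)\|_\cS+O_\prec\Big(\oint\frac{\kappa^2}{|\theta|}+\eta\kappa\Big).
$$
Apply Lemma \ref{prod} c) with $W_t=N_\theta X_t$, $x_t=b_0^TX_t$, $e_t=\epsilon_t$ and $\sigma^2=6/|\theta|$. The first integral is $\prec\kappa^2+\kappa n^{-1/2}$. With (\ref{small}) we arrive at
$$
(\hPsi-\Psi)\Lambda=S\Gamma^\dagger\Lambda-S\Gamma^\dagger r+o_p(n^{-1/2}).
$$

\textbf{c)} Lemma \ref{prod} b) with $W_t=(\Gamma^\dagger)^{1/2}X_t$ gives $S\Gamma^\dagger r=\E S\Gamma^\dagger r+o_p(n^{-1/2})$. The mean is composed of the terms $\E[\epsilon_1\langle X_0,\Gamma^\dagger X_h\rangle X_h^T]b_0$, which vanish for $h\le0$. For $h\ge1$ write $X_h$ as $\Psi^hX_0+\Psi^{h-1}\epsilon_1$ plus an independent centered term. Only the products that contain $X_0$ twice and $\epsilon_1$ twice survive. Hence
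\begin{equation}\label{mean}
\E S\Gamma^\dagger r=\frac1n\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\Big\{\tr(\Psi^h\Pi)\,\Sigma b_{h-1}+\Sigma(\Psi^T)^{h-1}\Pi b_h\Big\}.
\end{equation}
By (\ref{bj}) and $\Psi^j\Sigma(\Psi^T)^j\le\Gamma$, this is $\beta_n/\sqrt n+O(n^{-1}\log^2n)$.

\textbf{d)} Apply Lemma \ref{clt} with $x_t=\Lambda^T\Gamma^\dagger X_t$. Here $\E x_tx_t^T=\Lambda_0^T\Pi\Lambda_0\to\Lambda_0^T\Lambda_0$, and the other conditions follow from (\ref{mom}) and (\ref{basic}). So $\sqrt nS\Gamma^\dagger\Lambda\to\GG$.
\end{proof}

The next lemma describes the fitted model. Its point is that the ingredients of the shift are estimated much more accurately than (\ref{basic}) suggests. Put
$$
A=(\hG^\dagger)^{1/2}\hC(\hG^\dagger)^{1/2},\qquad g=(\hG^\dagger)^{1/2}\Lambda,\qquad\ell_j=(\hPsi^T)^j\hG^\dagger\Lambda=(\hG^\dagger)^{1/2}(A^T)^jg .
$$

\begin{lemma}\label{fit}
a) With probability tending to 1, $\|A^j\|\le2^{1-\lfloor j/m\rfloor}$ and $\|G^{-1/2}\hPsi^jG^{1/2}\|\lesssim1$ for all $j$.\\
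b) The empirical law of the $\tilde\epsilon_t$ converges in probability to the law of $\epsilon_1$ in the Mallows metric, and $\|G^{-1/2}\bar\epsilon\|\prec\sqrt\kappa$.\\
c) For $j\le L$, \ $\|G^{1/2}(\ell_j-b_j)\|_\cS\prec\sqrt\eta+\nu$ \ and \ $\|\tS\ell_j-\Sigma b_j\|_\cS\prec\eta+\nu$.\\
d) For $1\le h\le L$, \ $|\tr\hPsi^h-\tr((\Psi\Pi)^h)|+|\tr(\hC_h\hG^\dagger)-\tr(\Psi^h\Pi)|\prec n\eta^2$.
\end{lemma}

\begin{proof}
a) The Cauchy--Schwarz inequality and $\hG_+\le\hG+X_nX_n^T/n$ give $\|A\|\le1+O_\prec(\kappa)$. Let $A_0=(\hG^\dagger)^{1/2}\Psi\hP\hG^{1/2}$. By (\ref{basic}) for $S$ and (\ref{cut}), $\|A-A_0\|\prec\sqrt\kappa$. So the first $m$ powers of $A$ and $A_0$ have norm at most 2 with probability tending to 1, and $\|A^m-A_0^m\|=o_p(1)$. But $A_0^m=(\hG^\dagger)^{1/2}(\Psi\hP)^m\hG^{1/2}$ has norm $\lesssim\rho^m\alpha^{-1/2}\to0$. This proves the first bound. The second follows from $\hPsi^j=\hC(\hG^\dagger)^{1/2}A^{j-1}(\hG^\dagger)^{1/2}$.

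b) We have $\hat\epsilon_t-\epsilon_t=\{\Psi(I-\hP)-S\hG^\dagger\}X_{t-1}$, so
$$
\frac1n\sum_{t=1}^n\|\hat\epsilon_t-\epsilon_t\|^2\le2\tr((I-\hP)\hG)+2\|S(\hG^\dagger)^{1/2}\|_\cS^2\le2\tr((I-\Pi)\hG)+O_\prec(\kappa).
$$
This is $o_p(1)$, as $k\to\infty$. The second claim follows from a), because the sample mean of the $G^{-1/2}X_t$ is $\prec\sqrt\kappa$. Finally, the empirical law of the $\epsilon_t$ converges by Lemma 8.4 of \cite{BF}.

c) Define $p_0=-\Gamma^\dagger r$ and $p_{j+1}=\Gamma^\dagger(S^Tb_j+C^Tp_j)$. Since $C=\Gamma^{1/2}V\Gamma^{1/2}$,
$$
\Gamma^{1/2}p_j=\sum_{i<j}(\Pi V^T)^{j-1-i}(\Gamma^\dagger)^{1/2}S^Tb_i-(\Pi V^T)^j(\Gamma^\dagger)^{1/2}r .
$$
By (\ref{rbound}), $\|T\Gamma^{1/2}p_j\|_\cS\prec\|T\|_\cS/\sqrt n$ for nonrandom $T$. We choose $T=\Pi$, $N\Gamma^{1/2}V^T$ and $\Gamma^{1/2}$, and use $p_j=\Pi p_j$ and (\ref{rbound}) once more. This gives
\begin{equation}\label{pj}
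\|G^{1/2}p_j\|_\cS+\|N(S^Tb_j+C^Tp_j)\|_\cS\prec\sqrt\kappa,\qquad\|\Gamma p_j\|_\cS\prec n^{-1/2}.
\end{equation}
From (\ref{ell0}) and $\hPsi^T=\hG^\dagger\hC^T=\hP\Psi^T+\hG^\dagger S^T$ we get
\begin{align*}
\ell_0-(b_0+p_0)&=-(I-\hP)b_0+\alpha\hG^\dagger b_0-Fr,\\
\hPsi^T(b_j+p_j)-(b_{j+1}+p_{j+1})&=-(I-\hP)b_{j+1}+F(S^Tb_j+C^Tp_j)+\hG^\dagger(\hC-C)^Tp_j .
\end{align*}
After multiplication by $G^{1/2}$, both right-hand sides are $\prec\eta+\nu$ in $\cS$, by (\ref{basic}), (\ref{Dtheta}), (\ref{cut}), (\ref{pj}) and Lemma \ref{pert} b). Telescoping and a) give, for $j\le L+1$,
\begin{equation}\label{ellj}
\ell_j=b_j+p_j+w_j,\qquad\|G^{1/2}w_j\|_\cS\prec\eta+\nu .
\end{equation}
The first claim follows. For the second we use the least squares identity
\begin{equation}\label{YW}
\tS=\hG_+-\hC\hG^\dagger\hC^T-\bar\epsilon\bar\epsilon^T .
\end{equation}
It gives $\tS\ell_j=\hG_+\ell_j-\hC\ell_{j+1}+O_\prec(\kappa)$, whereas $\Sigma b_j=\Gamma b_j-Cb_{j+1}$. Now
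$$
\hG_+\ell_j-\Gamma b_j=(\hG_+-\Gamma)b_j+\Gamma p_j+(\hG_+-\Gamma)p_j+\hG_+w_j .
$$
The first term is a centered average and is $\prec n^{-1/2}$. The others are $\prec n^{-1/2}$, $\prec\kappa$ and $\prec\eta+\nu$, by (\ref{basic}), (\ref{pj}) and (\ref{ellj}). The difference $\hC\ell_{j+1}-Cb_{j+1}$ splits into four terms with the same bounds.

d) Write
$$
\hPsi-\Psi\Pi=(\hC-C)\Gamma^\dagger+CF+(\hC-C)F
$$
and apply the map $T\mapsto G^{-1/2}TG^{1/2}$, which preserves traces. By (\ref{basic}), (\ref{basic2}) and Lemma \ref{pert} c), each transformed term is $\prec\sqrt n\eta$ in $\cS$, and the third is $\prec n\eta^2$ in trace norm. The transformed powers of $\hPsi$ are bounded by a). So are those of $\Psi\Pi$, because $(\Psi\Pi)^j=\Gamma^{1/2}(V\Pi)^j(\Gamma^\dagger)^{1/2}$ for $j\ge1$. Telescoping twice, we find
$$
\tr\hPsi^h-\tr((\Psi\Pi)^h)=h\tr\big((\Psi\Pi)^{h-1}\{(\hC-C)\Gamma^\dagger+CF\}\big)+O_\prec(n\eta^2).
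$$
The first trace on the right is a centered average of terms with $L^2$-norm $O(d)$, so it is $\prec d/\sqrt n\le n\eta^2$. The second is covered by Lemma \ref{pert} d) with $T=(V\Pi)^{h-1}V$. For $\tr(\hC_h\hG^\dagger)$ repeat the case $h=1$, with $\hC_h,\Psi^h\Gamma,V^h$ in place of $\hC,C,V$.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{thmboot}})\\
\textbf{a)} We condition on the data and put
$$
W_t=(\hG^\dagger)^{1/2}X_t^*=AW_{t-1}+(\hG^\dagger)^{1/2}\epsilon_t^*,\qquad x_t=g^TW_t=\sum_{j\ge0}\ell_j^T\epsilon_{t-j}^*,\qquad e_t=\epsilon_t^* .
$$
We regard $W_t$ as an element of the range of $\hP$ and let $M=\E^*W_tW_t^T$. By (\ref{YW}), the innovation of $W_t$ has covariance $I-AA^T+H_0$, where
$$
H_0=(\hG^\dagger)^{1/2}\big\{n^{-1}(X_nX_n^T-X_0X_0^T)-\bar\epsilon\bar\epsilon^T\big\}(\hG^\dagger)^{1/2}.
$$
The telescoping argument that \cite{FN} use for $\E^*\hG^*$, together with Lemma \ref{fit} a), b), gives
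\begin{equation}\label{M}
M-I=\sum_{j\ge0}A^jH_0(A^T)^j,\qquad\|M-I\|\prec\kappa .
\end{equation}
By (\ref{basic2}) and Lemma \ref{fit} a), $\|W_t\|\prec\sqrt d$ uniformly over all possible draws. Next, $\ell_j^T\hat\epsilon_u=\ell_j^TX_u-\ell_{j+1}^TX_{u-1}$, and $\max_u\|b_j^TX_u\|\prec1$ by (\ref{mom}). So Lemma \ref{fit} c) gives, again for all draws,
$$
\|x_t\|\prec B=1+\sqrt d\,(\sqrt\eta+\nu).
$$
Terms with $j\ge L$ are smaller than every power of $n$ by Lemma \ref{fit} a). Thus Lemma \ref{prod} applies conditionally, with $\sigma\lesssim1$ and up to factors $n^\varepsilon$. Note that $\kappa Bn^{-1/2}\le\kappa n^{-1/2}+\eta^2+\eta\nu$.

\textbf{b)} In the notation of that lemma, $q=Yg$ and $\|Y\|\prec\sqrt\kappa$. So $M+Y$ is invertible with probability tending to 1. Since $\hPsi\hP=\hPsi$,
\begin{equation}\label{bootexp}
(\hPsi^*-\hPsi)\Lambda=s(M+Y)^{-1}g=sg-s(M+Y)^{-1}q+s(M+Y)^{-1}(I-M)g .
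\end{equation}
The last term is $sM^{-1}(I-M)g+O_\prec(\kappa^2)$, and its first part has conditional second moment $\prec\kappa^2/n$. Further,
$$
s(M+Y)^{-1}q=sM^{-1}q-sM^{-1}YM^{-1}q+O_\prec(\kappa^2).
$$
By Lemma \ref{prod} b), c) and (\ref{small}),
$$
(\hPsi^*-\hPsi)\Lambda=sg-\E^*sM^{-1}q+o_p(n^{-1/2}).
$$

\textbf{c)} The calculation leading to (\ref{mean}), with $\tr A^h=\tr\hPsi^h$, gives
\begin{equation}\label{bootmean}
\E^*sM^{-1}q=\frac1n\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\Big\{\tr(\hPsi^h)\,\tS\ell_{h-1}+\tS\ell_{2h-1}\Big\}.
\end{equation}
Here $|\tr\hPsi^h|\le2k$ and $\|\tS\ell_j\|_\cS\lesssim\|A^j\|$. By Lemma \ref{fit} c), d), the right-hand side is $\beta_n^\circ/\sqrt n+O_\prec(\eta^2+\eta\nu)$.

\textbf{d)} By Lemma \ref{fit} c) and (\ref{basic}), in trace norm,
$$
g^Tg=\ell_0^T\hG\ell_0=b_0^T\Gamma b_0+o_p(1)=\Lambda_0^T\Lambda_0+o_p(1).
$$
So $n^{-1}\sum_tx_tx_t^T=g^T(M+Y)g$ and its conditional mean have this limit too. Moreover $B/\sqrt n$ is bounded by a negative power of $n$. By Lemma \ref{fit} b), Lemma \ref{clt} applies to $\sqrt n\,sg$ along subsequences on which these convergences are almost sure. This proves the first claim.

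For the regression bootstrap, use Lemma \ref{clt} with the conditionally fixed $x_t=\ell_0^TX_t$. They satisfy $\max_t\|x_t\|\prec B$ and $n^{-1}\sum_tx_tx_t^T=g^Tg$.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{thmcenter}})\\
The terms $h=1$ of $\beta_n$ and $\beta_n^\circ$ agree, and the terms $h>m$ sum to $O(k\rho^m)$. By Lemma \ref{fit} c), d) and (\ref{small}),
$$
\sqrt n\,\hat\Delta\Lambda=\beta_n-\beta_n^\circ+O_\prec\big(\sqrt n(\eta^2+\eta\nu)\big)=\beta_n-\beta_n^\circ+o_p(1).
$$
So the conditional law of $\sqrt n(\hPsi^*-\hPsi-\hat\Delta)\Lambda+\beta_n$ converges to that of $\GG$ by Theorem \ref{thmboot}. Compare with Theorem \ref{thmclt}.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{thmsharp}})\\
\textbf{a)} Fix a large constant $c$. Choose integers $n_0=1$ and $n_i\ge(2n_{i-1})^c$, and put $k_0=0$, $k_i=\lfloor n_i^\gamma\rfloor$. Let $\lambda_j=j^{-2}n_{i-1}^{-c}$ for $k_{i-1}<j\le k_i$, and take Gaussian innovations with covariance $\Gamma-\Psi\Gamma\Psi^T$. For $n=n_i$ and $k=k_i$,
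$$
n^{-3}\le\alpha\le k^{-2},\qquad d=O(k\log n),\qquad\nu=O(1/k),\qquad\sum_{j>k}\lambda_j\le n^{-c}.
$$
This proves the statement about the assumptions. Lemmas \ref{pert} and \ref{fit} hold for every small $\delta$, so $\kappa,\eta,\nu$ may be replaced by $\mu$ in Lemma \ref{fit} and in (\ref{ellj}).

Deleting the coordinates $j>k$ changes the data by $O_\prec(n^{-c/2})$. The inverse spectral gap at $k$, all inverses in the two estimates and $\sum_j\|\hPsi^j\|$ are bounded by fixed powers of $n$, with probability tending to 1. For large $c$ the deletion therefore changes both estimates by $o_p(1/n)$. So we may treat them as least squares estimates in $\mathbb R^k$ and rescale the coordinates to get $\Gamma=I$.

Then $X_t=(y_t,z_t)$, where the $y_t$ are i.i.d.\ standard normal. The vector $z_t$ consists of $k-1$ independent AR(1)-processes with coefficient $\rho$, independent of $(y_t)$. By (\ref{basic}), $\|\hG-I\|+\|\hPsi-\Psi\|\prec\sqrt\mu$. We use throughout that $n^{-1/2}/\mu^2$ is bounded by a negative power of $n$.

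\textbf{b)} We have $\tr\hPsi=\tr\Psi+\tr S-\tr(SD)+O_\prec(k\mu^{3/2})$ and $\tr S\prec k/\sqrt n$. Apply Lemma \ref{prod} b) and (\ref{mean}) to each diagonal entry of $SD$. This gives
\begin{equation}\label{trace2}
\tr\hPsi=\rho k-k\mu\sum_{h\ge1}\rho^{2h-1}(1-\rho^2)+o_p(k\mu)=\rho k(1-\mu)+o_p(k\mu).
\end{equation}
The same holds for the autoregression fitted to $z_t$ alone. Let $P$ be the projection in $\mathbb R^n$ onto the span of the coordinate series of $z_0,\dots,z_{n-1}$. Put $y_-=(y_0,\dots,y_{n-1})$ and $y_+=(y_1,\dots,y_n)$. Partialling out $z$ and conditioning on it, we get
$$
\langle\hPsi v_1,v_1\rangle=\frac{y_+^T(I-P)y_-}{y_-^T(I-P)y_-}=-\frac{\sum_tP_{t,t+1}}{n-k+1}+O_p(n^{-1/2}).
$$
Up to $O_p(1)$, $\sum_tP_{t,t+1}$ is the trace of the autoregression fitted to $z_t$. So (\ref{trace2}) gives the first expansion.

\textbf{c)} We follow the proof of Theorem \ref{thmboot}, with $v_1$ in place of $\Lambda$ and with $e_t$ the first coordinate of $\epsilon_t^*$. Two bounds have to be improved.

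First consider $p_j^TX_u$. The summands of $p_j$ with time index close to $u$ contribute $\prec\mu$ in $L^2$. The others are, up to a negligible error, independent of $X_u$ and contribute $\prec\sqrt\mu$. As $p_j^TX_u$ is a Gaussian polynomial of degree 3, all its moments are comparable, so $\max_u|p_j^TX_u|\prec1$. By (\ref{ellj}) we may take $B=1+\mu\sqrt k$, and then $\mu Bn^{-1/2}=\mu n^{-1/2}+\mu^{5/2}$.

Second, by Lemma \ref{fit} c), the product of $\ell_j^T$ with a sample mean of the $X_t$ is $\prec n^{-1/2}+\mu$. Hence $|\ell_j^T\bar\epsilon|\prec\mu$, and (\ref{M}) gives $\|(M-I)g\|\prec\sqrt kB/n+\mu^{3/2}\prec\mu^{3/2}$.

Expanding (\ref{bootexp}) one step further, we now have
\begin{equation}\label{fourth}
\langle(\hPsi^*-\hPsi)v_1,v_1\rangle=-\E^*sM^{-1}q+sYq-sY^2q+o_p(\mu^2).
\end{equation}

\textbf{d)} By Lemma \ref{fit}, $v_1^T\tS\ell_{h-1}=1\{h=1\}+O_\prec(\mu)$ and $\tr\hPsi^h=k\rho^h+O_\prec(k\mu)$. Summing the geometric series in (\ref{bootmean}) gives
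$$
\E^*sM^{-1}q=\frac{\tr\hPsi}{n}+\rho\mu\,\big\{v_1^T\tS(\hG-\rho\hC^T)^{-1}v_1-1\big\}+o_p(\mu^2).
$$
Let $u_i=n^{-1}\sum_ty_tz_{t+i}$. Conditioning on $(y_t)$ shows $\langle u_i,u_j\rangle=\rho^{|i-j|}\mu+o_p(\mu)$. In block form, using (\ref{YW}),
$$
\hG-\rho\hC^T\approx\begin{pmatrix}1&(u_0-\rho u_1)^T\\u_0-\rho u_{-1}&(1-\rho^2)I\end{pmatrix},\qquad
\tS v_1\approx\begin{pmatrix}1-\|u_{-1}\|^2\\u_0-\rho u_{-1}\end{pmatrix}.
$$
The errors are $o_p(\mu)$ in the scalar entries, $o_p(\sqrt\mu)$ in the vectors and $o_p(1)$ in the matrix block. Block inversion gives
$$
v_1^T\tS(\hG-\rho\hC^T)^{-1}v_1=\frac{1-2\mu}{1-(1-\rho^2)\mu}+o_p(\mu)=1-(1+\rho^2)\mu+o_p(\mu).
$$
With (\ref{trace2}), $\E^*sM^{-1}q=\rho\mu-(2\rho+\rho^3)\mu^2+o_p(\mu^2)$. It remains to show that the other two terms of (\ref{fourth}) cancel.

\textbf{e)} Let $\iota_t$ be the index of the residual drawn at time $t$. Put
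$$
W_t'=\sum_{j<L}\Psi^j\Big(\epsilon_{\iota_{t-j}}-\frac1n\sum_{i=1}^n\epsilon_i\Big),
$$
and let $y_t'$ be its first coordinate. Define $s',Y',q'$ from $W_t'$, with $y_t'$ in place of both $e_t$ and $x_t$. By the operator norm bounds in a),
$$
\|W_t-W_t'\|^2\prec k\mu,\qquad\|\E^*(W_t-W_t')(W_t-W_t')^T\|+\E^*(e_t-y_t')^2+\E^*(x_t-y_t')^2\prec\mu .
$$
Gaussian tail bounds for the $\langle\epsilon_i,\epsilon_j\rangle$ give $\max_t|y_t'|\prec1$ and
\begin{equation}\label{gram}
\langle W_t',W_u'\rangle=k\rho^{|t-u|}+O_\prec(\sqrt k),
\end{equation}
unless two of the $O(L)$ draws involved coincide. That event has probability $O(L^2/n)$, and on it the product is still $\prec k$.

By the proof of Lemma \ref{prod} c), the triples that are not connected contribute $\prec\mu Bn^{-1/2}$ to $sYq$. In the connected ones, passing to primed variables costs $O_\prec(\mu^{5/2})$, and omitting the centerings costs $O_\prec(k^{3/2}/n^2)$. The $y_t'$ are conditionally i.i.d.\ and centered, with variance $1+o_p(1)$. So (\ref{gram}) gives
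\begin{equation}\label{cubic}
sYq=\frac{k^2}{n^3}\sum_{t,u,v}y_{t+1}'y_v'\,\rho^{|t-u|+|u-v|}+o_p(\mu^2)=\frac{2\rho}{1-\rho^2}\,\mu^2+o_p(\mu^2).
\end{equation}
We evaluate the close pairs in the double sums $s'q'$, $\|q'\|^2$ and $k^{-1}\tr Y'^2$ in the same way. A distant pair has second moment $\prec k$ in each of them, so the distant pairs contribute $\prec\sqrt k/n$. Up to $o_p(\mu)$,
\begin{equation}\label{quad}
s'q'=\rho\mu,\qquad\|q'\|^2=\mu,\qquad\frac1k\tr Y'^2=\frac{1+\rho^2}{1-\rho^2}\,\mu .
\end{equation}

\textbf{f)} Lemma \ref{prod} a) for the stacked vector $(W_t',\mu^{-1/2}(W_t-W_t'))$ gives $\|Y-Y'\|\prec\mu$. Likewise $\|s-s'\|+\|q-q'\|\prec\mu$. Hence $sY^2q=s'Y'^2q'+O_\prec(\mu^{5/2})$. Let $s_2,Y_2,q_2$ be the parts of $s',Y',q'$ belonging to the coordinates $2,\dots,k$. The first column of $Y'$ is $q'$, and the first entries of $s'$ and $q'$ are $\prec n^{-1/2}$. Therefore
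$$
s'Y'^2q'=(s_2q_2)\|q_2\|^2+s_2Y_2^2q_2+o_p(\mu^2).
$$
Let $Z$ be the $(k-1)\times n$ matrix of the standardized innovations of $z_t$. Then $s_2^T=n^{-1}ZK_1y_+$ and $q_2=n^{-1}ZK_2y_+$, where the $n\times n$ matrices $K_1,K_2$ depend only on the draws $\iota_t$. Each index is drawn $\prec1$ times, so $\|K_i\|\prec1$. The Hanson--Wright inequality \cite{RV}, with a net of the unit sphere, gives
$$
\big\|n^{-1}ZK_2K_1^TZ^T-n^{-1}\tr(K_2K_1^T)\,I\big\|\prec\sqrt\mu .
$$
Let $H$ be a matrix depending only on $Z$ and the draws. Then $s_2Hq_2$ is a quadratic form in the independent standard normal vector $y_+$, with conditional standard deviation $\prec\|H\|\sqrt k/n$. Thus
$$
s_2Hq_2=n^{-2}\tr(K_2K_1^T)\tr H+O_\prec(\mu^{3/2}\|H\|).
$$
Comparing $H=I$ with $H=Y_2^2$ gives $s_2Y_2^2q_2=(s_2q_2)\,k^{-1}\tr Y_2^2+o_p(\mu^2)$. Dropping the first coordinate does not affect (\ref{quad}), so
$$
sY^2q=\rho\mu^2\Big(1+\frac{1+\rho^2}{1-\rho^2}\Big)+o_p(\mu^2)=\frac{2\rho}{1-\rho^2}\,\mu^2+o_p(\mu^2).
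$$
This cancels (\ref{cubic}), and the second expansion follows from (\ref{fourth}) and d).
\end{proof}

\end{document}
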